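# Polynomial Complexity of a Bounded-Level-Set Reformulation of Smooth Nonlinear $P_*(\kappa)$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Solvable nonlinear complementarity problems with bounded, Lipschitz continuous $P_*(\kappa)$ Jacobians are solved to accuracy $\varepsilon$ by matrix-free minimization. For fixed smoothness constants and distance to a solution, $O((1+\kappa)^2\varepsilon^{-3/2}\log((1+\kappa)/\varepsilon))$ products with the Jacobian and its transpose suffice, in any dimension. Strict feasibility, boundedness of the solution set and scaled Lipschitz conditions are not needed. In contrast, steepest descent on the Fischer-Burmeister merit function is shown to fail on a linear program with two variables.

**Keywords**—Complementarity, Reformulation, Sufficient matrices, Worst-case complexity.

## 1. MAIN RESULTS

Let $\Omega=\Omega_1\times\dots\times\Omega_m\subset\mathbb R^n$ be a product of nonempty closed convex sets and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The Variational Inequality Problem (VIP) asks for $x\in\Omega$ with

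$$\langle F(x),z-x\rangle\ge0,\qquad\text{for all }z\in\Omega. \tag{1}$$

The case $m=n$, $\Omega_i=[0,\infty)$ is the Nonlinear Complementarity Problem (NCP). Subscripts denote blocks, $\|\cdot\|$ is the Euclidean or the induced norm, $P$ is the projection on $\Omega$ and $N(x)$ is the normal cone. Accuracy is measured by

$$\operatorname{res}(x)=\operatorname{dist}(-F(x),N(x)).$$

Andreani and Martínez [1] pointed out that a merit function whose stationary points are solutions need not be provably effective, since the iterates could be unbounded. For column-sufficient mappings, they obtained a bounded level set by restricting the NCP to a box that contains a solution. They suggested matrix-free minimization for large problems, but gave no estimate of its cost.

We obtain such an estimate under the usual quantitative form of sufficiency. Fix $\kappa\ge0$ and write $\chi=1+4\kappa$ and $t_\pm=\max\{\pm t,0\}$. Call a pair $(u,v)$ *admissible* if

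$$\sum_i\langle u_i,v_i\rangle_-\le\chi\sum_i\langle u_i,v_i\rangle_+. \tag{2}$$

A matrix $M$ is $P_*(\kappa)$ if all pairs $(u,Mu)$ are admissible. The mapping $F$ is a $P_*(\kappa)$-function on $\Omega$ if $(x-y,F(x)-F(y))$ is admissible for all $x,y\in\Omega$. Monotonicity is the case $\kappa=0$. For scalar blocks, a matrix is $P_*(\kappa)$ for some $\kappa$ exactly when it is row and column sufficient [2].

For linear $P_*(\kappa)$ problems, interior-point methods need a number of linear systems that is polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$ [3,4]. The nonlinear extensions known to us, such as [5], assume a strictly feasible point and a condition of scaled Lipschitz type, which ordinary smoothness does not imply. Their bounds also grow with $n$. Regularization methods [6,7] apply more widely, but come without global complexity bounds.

Our main result, Theorem 3, gives a bound that is polynomial in $\kappa$ and $1/\varepsilon$ and independent of $n$. It assumes that a solution exists and that

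$$F'(x)\text{ is }P_*(\kappa),\qquad\text{for all }x\in\Omega, \tag{3}$$

$$\|F'(x)\|\le L,\quad\|F'(x)-F'(y)\|\le H\|x-y\|,\qquad\text{for all }x,y\in\Omega, \tag{4}$$

where $L>0$.

Two consequences of (2) will be used. Condition (2) reads $\sum_iq(\langle u_i,v_i\rangle)\ge0$, where $q(t)=t+4\kappa t_+$ is increasing. Hence, for an admissible pair and numbers $\alpha_i,\beta_i\ge0$,

$$\langle u_i,v_i\rangle\le\alpha_i-\beta_i\ \text{ for all }i\qquad\text{implies}\qquad\sum_i\beta_i\le\chi\sum_i\alpha_i. \tag{5}$$

Moreover, with $\gamma=(\chi-1)/(\chi+1)$, condition (2) gives $\langle u,v\rangle\ge-\gamma\sum_i|\langle u_i,v_i\rangle|\ge-\gamma\|u\|\|v\|$. Therefore,

$$\|u\|\le K\|u+v\|,\qquad\text{where }K^2=\frac1{1-\gamma^2}\le1+\kappa. \tag{6}$$

Ma, Végh and Vladu [4, Theorem 1.1] showed that (6), imposed under all diagonal scalings, characterizes $P_*(\kappa)$-matrices. We use this idea to pass from the pointwise hypothesis (3) to the global one, with the same $\kappa$.

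**THEOREM 1.** *If (3) holds, then $F$ is a $P_*(\kappa)$-function on $\Omega$.*

**PROOF.** We may assume $\kappa>0$, since the case $\kappa=0$ follows by taking limits. Fix $x,y\in\Omega$. For $t\in[0,1]^m$, let $x(t)\in\Omega$ have the blocks $x_i+t_i(y_i-x_i)$, and define

$$\Phi_i(t)=\langle y_i-x_i,F_i(x(t))-F_i(x)\rangle.$$

For $\tau\in\mathbb R^m$ and $u_i=\tau_i(y_i-x_i)$ we have $\tau_i[\Phi'(t)\tau]_i=\langle u_i,[F'(x(t))u]_i\rangle$. So $\Phi'(t)$ is $P_*(\kappa)$ for scalar blocks. Put $e=(1,\dots,1)$ and $S_\pm=\sum_i\Phi_i(e)_\pm$. We must prove that $S_-\le\chi S_+$.

Let $D$ be a positive diagonal matrix and $v=\Phi(e)+D^2e$. By (5), $\Phi'(t)+D^2$ reverses the sign of no nonzero vector, so it is a $P$-matrix. A mapping with $P$-matrix Jacobians on a rectangle is a $P$-function there [8,9]. Thus, for $\theta\in[0,1]$, the variational inequality on $[0,1]^m$ defined by $\Phi(t)+D^2t-\theta v$ has exactly one solution $t(\theta)$. By uniqueness and compactness, $t(\theta)$ is continuous. Clearly, $t(0)=0$ and $t(1)=e$.

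Fix $\theta$, let $\theta'\to\theta$ and write $\Delta=t(\theta')-t(\theta)$. Then

$$(\theta'-\theta)v=D^2\Delta+\Phi'(t(\theta))\Delta+\nu+o(\|\Delta\|),$$

where $\nu$ is a difference of normal vectors, so that $\Delta_i\nu_i\ge0$. The pair $(D\Delta,\,D^{-1}(\Phi'(t(\theta))\Delta+\nu))$ is therefore admissible. By (6),

$$\limsup_{\theta'\to\theta}\frac{\|D\Delta\|}{|\theta'-\theta|}\le K\|D^{-1}v\|.$$

This holds at every $\theta$, so $\|De\|\le K\|D^{-1}v\|$.

Take $D_{ii}^2=|\Phi_i(e)|/\gamma$ when $\Phi_i(e)\ne0$, and let the other diagonal entries tend to zero. We obtain

$$(1-\gamma^2)(S_++S_-)\le(1+\gamma)^2S_++(1-\gamma)^2S_-.$$

This simplifies to $(1-\gamma)S_-\le(1+\gamma)S_+$, that is, $S_-\le\chi S_+$. ∎

We now define the reformulation. Fix $a\in\Omega$ and, for $\lambda>0$, let

$$\Gamma_\lambda(x,y)=\max_{z\in\Omega}\Big\{\langle y,x-z\rangle+\frac\lambda2\|x-a\|^2-\frac\lambda2\|z-a\|^2\Big\}. \tag{7}$$

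The maximizer is $z_\lambda(y)=P(a-y/\lambda)$. We consider the problem

$$\text{Minimize }f_\lambda(x)\equiv\Gamma_\lambda(x,F(x))\quad\text{subject to }x\in\Omega. \tag{8}$$

This is the gap function of Auchmuty [10] and Fukushima [11] for the mapping $F(x)+\lambda(x-a)$. Gap functions with a vanishing parameter were used for monotone problems in [12].

The function $\Gamma_\lambda$ is differentiable, with $\nabla_x\Gamma_\lambda=y+\lambda(x-a)$ and $\nabla_y\Gamma_\lambda=p$, where $p=x-z_\lambda(y)$. It is convex in $y$, and $z_\lambda$ is $(1/\lambda)$-Lipschitz. So,

$$\Gamma_\lambda(x,y+h)\le\Gamma_\lambda(x,y)+\langle p,h\rangle+\frac{\|h\|^2}{2\lambda}. \tag{9}$$

The maximum in (7) splits into a sum of block terms $g_i$. The function being maximized is strongly concave and vanishes at $z=x$. This and a direct expansion give, for $x\in\Omega$,

$$g_i\ge\frac\lambda2\|p_i\|^2,\qquad\langle p_i,y_i+\lambda(x_i-a_i)\rangle=g_i+\frac\lambda2\|p_i\|^2. \tag{10}$$

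The next theorem quantifies the two properties sought in [1].

**THEOREM 2.** *Assume (3), and let $x\in\Omega$ and $\lambda>0$. Then*

$$f_\lambda(x)\le\frac{K^2}{\lambda}\|w\|^2,\qquad\text{for all }w\in\nabla f_\lambda(x)+N(x). \tag{11}$$

*If the VIP has a solution $x^*$ with $\|x^*-a\|\le R$, then also*

$$\|x-a\|^2\le\chi\Big(R^2+\frac{2f_\lambda(x)}\lambda\Big). \tag{12}$$

**PROOF.** Put $y=F(x)$ and $J=F'(x)$. Then $w=b+J^Tp$, where $b=y+\lambda(x-a)+\nu$ and $\nu\in N(x)$. Since $\langle p_i,\nu_i\rangle\ge0$, (10) yields

$$\langle p_i,b_i\rangle\ge g_i+\frac\lambda2\|p_i\|^2\ge\lambda\|p_i\|^2.$$

Blocks with $p_i=0$ have $g_i=0$, so we may assume that $\mathcal I=\{i\mid p_i\ne0\}$ is nonempty. For $i\in\mathcal I$ define

$$s_i=\frac{\sqrt{\langle p_i,b_i\rangle}}{\|p_i\|}\ge\sqrt\lambda,\qquad E_i=\frac{b_ip_i^T-p_ib_i^T}{\|p_i\|^2}.$$

Then $b_i=s_i^2p_i+E_ip_i$. Let $S$ and $E$ be block diagonal with blocks $s_iI$ and $E_i$, and put $B=S^{-1}(J_{\mathcal{II}}-E)S^{-1}$. Since $E^T=-E$,

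$$S^{-1}w_{\mathcal I}=(I+B)^TSp_{\mathcal I}.$$

Given $u$, let $\tilde u$ be $S^{-1}u$ completed with zero blocks. Then $\langle u_i,[Bu]_i\rangle=\langle\tilde u_i,[J\tilde u]_i\rangle$, so $B$ is $P_*(\kappa)$. By (6), all singular values of $I+B$, and hence of its transpose, are at least $1/K$. Therefore,

$$f_\lambda(x)\le\sum_{i\in\mathcal I}\langle p_i,b_i\rangle=\|Sp_{\mathcal I}\|^2\le K^2\|S^{-1}w_{\mathcal I}\|^2\le\frac{K^2}\lambda\|w\|^2.$$

This proves (11).

For (12), note that $\langle F_i(x^*),x_i-x_i^*\rangle\ge0$ for each $i$. Taking $z_i=x_i^*$ in the maximum that defines $g_i$, we get

$$\langle x_i-x_i^*,F_i(x)-F_i(x^*)\rangle\le\Big(g_i+\frac\lambda2\|x_i^*-a_i\|^2\Big)-\frac\lambda2\|x_i-a_i\|^2.$$

Now (12) follows from Theorem 1 and (5). ∎

The positive curvature of $f_\lambda$ can be as large as $L^2/\lambda$. On level sets of height proportional to $\lambda$, however, its negative curvature stays bounded. We exploit this with regularized Gauss-Newton steps, computed approximately by an accelerated method, in the spirit of [13,14].

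The accelerated method is the projected gradient scheme FISTA. Suppose that a convex function has a $\Lambda$-Lipschitz gradient and a minimizer $d^*$ on a closed convex set. Then $T$ iterations of FISTA from $d=0$, with step $1/\Lambda$, give a feasible point whose value exceeds the minimum by at most $2\Lambda\|d^*\|^2/(T+1)^2$ [15, Theorem 4.4].

**ALGORITHM.** Given $a\in\Omega$, $L$, $H$ and $\varepsilon\ge0$, put $x^0=P(a-F(a)/L)$, $\rho=\|x^0-a\|$ and $k=0$. Write $\lambda_k=2^{-k}L$.

*Step 1.* Put $z^k=z_{\lambda_k}(F(x^k))$. If $\lambda_k(2\rho+\|x^k-a\|)\le\varepsilon$, stop and return $z^k$.

*Step 2.* Increase $k$ by one. Put $\lambda=\lambda_k$, $x=x^{k-1}$ and

$$\delta=\sqrt{2f_\lambda(x)/\lambda},\qquad\sigma=4L+2H\delta,\qquad\Lambda=\sigma+3L+\frac{L^2}\lambda,\qquad T=\Big\lceil4\sqrt{\Lambda/\sigma}\,\Big\rceil.$$

*Step 3.* While $f_\lambda(x)>\lambda^3\rho^2/(2L^2)$, apply $T$ iterations of FISTA to

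$$\text{Minimize }Q(d)\equiv\Gamma_\lambda\big(x+d,F(x)+F'(x)d\big)+\frac\sigma2\|d\|^2\quad\text{subject to }x+d\in\Omega, \tag{13}$$

and replace $x$ by $x+d$, where $d$ is the result.

*Step 4.* Put $x^k=x$ and go to Step 1.

Each FISTA iteration uses one product with $F'(x)$, one with $F'(x)^T$ and two projections. The algorithm needs neither $\kappa$ nor a bound on a solution.

**THEOREM 3.** *Assume (3) and (4). Then Step 3 always terminates, and the following statements hold.*

*(a) Suppose that the VIP has a solution $x^*$ with $\|x^*-a\|\le R$. Then $F$ is evaluated only at points of $\Omega$ within distance $10\chi R$ of $a$. If $\varepsilon>0$ and*

$$\eta\equiv\frac{LR+HR^2}{\varepsilon}\ge1,$$

*the algorithm returns $z\in\Omega$ with $\operatorname{res}(z)\le\varepsilon$. It uses $O(\chi^2\eta\log(2\chi\eta))$ evaluations of $F$ and*

$$O\big(\chi^2\eta^{3/2}\log(2\chi\eta)\big)$$

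*projections and products with $F'$ or its transpose. The implied constants are absolute.*

*(b) Suppose that $\varepsilon=0$ and $a$ is not a solution. If the VIP is solvable, then $\{z^k\}$ is bounded and all its limit points are solutions. Otherwise, $\|z^k\|\to\infty$.*

**PROOF.** We have $\rho=0$ exactly when $a$ is a solution, and in that case $a$ is returned at once. So assume $\rho>0$.

*One pass of Step 3.* We show, by induction on the passes, that $f_\lambda(x)\le\lambda\delta^2/2$ and

$$f_\lambda(x+d)\le\Big(1-\frac\lambda{10K^2\sigma}\Big)f_\lambda(x). \tag{14}$$

The first inequality holds initially by the definition of $\delta$, and (14) preserves it.

Write $J=F'(x)$ and $f=f_\lambda(x)=Q(0)$. The function $Q$ is the sum of a quadratic with Hessian $(\lambda+\sigma)I+J+J^T$ and a convex function with $(L^2/\lambda)$-Lipschitz gradient. Since $\lambda\le L$ and $\sigma\ge4L$, it is strongly convex with modulus $\sigma/2$, and its gradient is $\Lambda$-Lipschitz. Let $d^*$ solve (13) and put $Q^*=Q(d^*)$. Then

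$$f-Q^*\ge\frac\sigma4\|d^*\|^2,\qquad Q(d)-Q^*\le\frac\sigma8\|d^*\|^2\le\frac12(f-Q^*). \tag{15}$$

The affine mapping $\xi\mapsto F(x)+J(\xi-x)$ satisfies (3). Apply (11) to it at $x+d^*$, where optimality allows the choice $w=-\sigma d^*$. Together with (15), this gives

$$Q^*\le\Big(\frac{K^2\sigma^2}\lambda+\frac\sigma2\Big)\|d^*\|^2\le\Big(\frac{4K^2\sigma}\lambda+2\Big)(f-Q^*).$$

Since $\sigma/\lambda\ge3$, it follows that $f\le(5K^2\sigma/\lambda)(f-Q^*)$. Hence, by (15),

$$Q(d)\le\Big(1-\frac\lambda{10K^2\sigma}\Big)f.$$

It remains to check that $f_\lambda(x+d)\le Q(d)$. Put $y=F(x)+Jd$. The two terms of $Q(d)$ are nonnegative and their sum is at most $\lambda\delta^2/2$. So $\|d\|^2\le\lambda\delta^2/\sigma$ and, by (10), $\|x+d-z_\lambda(y)\|\le\delta$. Also, $\|F(x+d)-y\|\le H\|d\|^2/2$. By (9) and $\sigma\ge2H\delta$,

$$f_\lambda(x+d)\le\Gamma_\lambda(x+d,y)+\Big(\frac{H\delta}2+\frac{H^2\delta^2}{8\sigma}\Big)\|d\|^2\le Q(d).$$

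This proves (14), and so Step 3 terminates.

*The residual.* For all $k$,

$$f_{\lambda_k}(x^k)\le\frac{\lambda_k^3\rho^2}{2L^2}. \tag{16}$$

For $k\ge1$ this is the exit condition of Step 3. For $k=0$ it follows from (9), because $x^0=z_L(F(a))$, $\Gamma_L(x^0,F(a))=0$ and $\|F(x^0)-F(a)\|\le L\rho$.

By (10) and (16), $\|x^k-z^k\|\le\lambda_k\rho/L\le\rho$. Moreover, $-F(x^k)-\lambda_k(z^k-a)\in N(z^k)$. Therefore,

$$\operatorname{res}(z^k)\le L\|x^k-z^k\|+\lambda_k\|z^k-a\|\le\lambda_k\big(2\rho+\|x^k-a\|\big). \tag{17}$$

This justifies the test in Step 1.

*Boundedness.* Suppose that $x^*$ is as in (a). Since $x^*=P(x^*-F(x^*)/L)$, we have $\|x^0-x^*\|\le2R$, and hence $\rho\le3R$. By (12) and (16),

$$\|x^k-a\|^2\le10\chi R^2,\qquad2\rho+\|x^k-a\|\le10\sqrt\chi\,R. \tag{18}$$

We next estimate the effect of halving the parameter. Let $x,z\in\Omega$, $u=x-a$ and $v=z-a$. Testing the maximum that defines $f_{2\lambda}(x)$ at $x+(z-x)/4$ gives

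$$\langle F(x),x-z\rangle\le4f_{2\lambda}(x)-4\lambda\|u\|^2+\frac\lambda4\|3u+v\|^2.$$

After adding $\frac\lambda2(\|u\|^2-\|v\|^2)$ to both sides, the right-hand side becomes $4f_{2\lambda}(x)+\lambda\|u\|^2-\frac\lambda4\|v-3u\|^2$. So,

$$f_\lambda(x)\le4f_{2\lambda}(x)+\lambda\|x-a\|^2.$$

With $\lambda=\lambda_k$, (16) and (18) now yield

$$f_\lambda(x^{k-1})\le\lambda(4\rho^2+10\chi R^2)\le46\chi\lambda R^2. \tag{19}$$

By (14), this bound persists throughout Step 3. Then (12) gives $\|x-a\|^2\le93\chi^2R^2$ for all iterates, which proves the first claim of (a). We also get $\delta\le10\sqrt\chi R$, and hence

$$\sigma\le\bar\sigma\equiv20\sqrt\chi\,(L+HR).$$

*The count.* Suppose that Step 3 is reached with $\lambda=\lambda_k$. Then the test in Step 1 failed at the indices $0$ and $k-1$. So $3L\rho>\varepsilon$ and, by (18), $20\sqrt\chi\lambda R>\varepsilon$. In particular, the algorithm stops, and

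$$\frac R\rho\le3\eta,\qquad\frac L\lambda\le20\sqrt\chi\,\eta,\qquad\frac{\bar\sigma}\lambda\le400\chi\eta. \tag{20}$$

By (19) and (20), Step 3 has to reduce $f_\lambda$ by a factor of at most $92\chi(LR/(\lambda\rho))^2=O(\chi^2\eta^4)$. Put $\ell=\log(2\chi\eta)$. By (14), this takes $O(\chi\ell\sigma/\lambda)$ passes.

Each pass uses one evaluation of $F$ and $O(T)=O(1+L/\sqrt{\lambda\sigma})$ products and projections. The number of products and projections for this value of $\lambda$ is therefore

$$O\Big(\chi\ell\Big[\frac{\bar\sigma}\lambda+\frac L\lambda\sqrt{\frac{\bar\sigma}\lambda}\,\Big]\Big).$$

Since $\lambda$ is halved each time, the sums over $k$ are geometric and are dominated by their last terms. Substituting (20) completes the proof of (a).

*The case $\varepsilon=0$.* The algorithm does not stop, because $\rho>0$. By (17) and $\|x^k-z^k\|\le\rho$, the residual tends to zero along every bounded subsequence of $\{z^k\}$. The graph of $N$ is closed, so every limit point solves the VIP. If there is no solution, this forces $\|z^k\|\to\infty$. If there is one, $\{z^k\}$ is bounded by (18). ∎

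## 2. APPLICATION TO THE NCP

For the NCP, with $a=0$, problem (8) is

$$\text{Minimize }\ \langle x,F(x)\rangle+\frac\lambda2\|x\|^2+\frac1{2\lambda}\|\min\{F(x),0\}\|^2\quad\text{subject to }x\ge0.$$

If the NCP is solvable and (3), (4) hold, Theorem 3 bounds the work needed to find $z\ge0$ such that, for some $h$ with $\|h\|\le\varepsilon$,

$$F(z)+h\ge0,\qquad\langle z,F(z)+h\rangle=0.$$

The solution set may be unbounded, and strictly feasible points need not exist.

One may wonder whether any safeguard is really necessary. The classical reformulation minimizes

$$\Psi(x)=\sum_{i=1}^n\varphi(x_i,F_i(x))^2,\qquad\varphi(\alpha,\beta)=\sqrt{\alpha^2+\beta^2}-\alpha-\beta,$$

and all stationary points of $\Psi$ are solutions when $F$ is monotone. It was observed in [1] that the level sets of $\Psi$ can be unbounded. We show that descent can actually fail.

### Counterexample

For $x=(u,v)\in\mathbb R^2\times\mathbb R^2$, define $F(u,v)=(c-A^Tv,\ Au+e)$, where

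$$A=\begin{bmatrix}10&10\\207&103\end{bmatrix},\qquad c=\begin{bmatrix}108\\1\end{bmatrix},\qquad e=\begin{bmatrix}1\\1\end{bmatrix}.$$

This NCP is the optimality system of the linear program $\min\{c^Tu\mid Au\ge-e,\ u\ge0\}$. It is monotone and strictly feasible. Its only solution is $0$, which is strictly complementary.

**THEOREM 4.** *For this problem there is a closed set $U$, with nonempty interior, on which $\Psi>105$ and $\nabla\Psi\ne0$, and which has the following property. Every sequence*

$$x^{k+1}=x^k-\tau_k\nabla\Psi(x^k),\qquad\tau_k\ge0,\qquad\Psi(x^{k+1})\le\Psi(x^k),$$

*that starts in $U$ remains in $U$.*

**PROOF.** Write $s=c-A^Tv$, $y=Au+e$ and $t=u_1+u_2$. Let $C=\{u\mid u_1\le2u_2,\ u_2\le2u_1\}$. On this convex cone we have $t/3\le u_i\le2t/3$, $y_1=10t+1$ and $y_2\ge103t$.

As $\alpha\to+\infty$, uniformly for bounded $\beta$,

$$\varphi(\alpha,\beta)\to-\beta,\qquad\alpha^2\frac{\partial(\varphi^2)}{\partial\alpha}(\alpha,\beta)\to\beta^3.$$

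Therefore, as $t\to\infty$, uniformly for $u\in C$ and bounded $v$,

$$\Psi(u,v)\to\Psi_\infty(v)\equiv\|s\|^2+\|v\|^2, \tag{21}$$

$$-t^2\frac{\partial\Psi}{\partial u_i}=-\frac{t^2s_i^3}{u_i^2}-\sum_{j=1}^2A_{ji}\frac{t^2v_j^3}{y_j^2}+o(1). \tag{22}$$

At $\bar v=(-10,1)$ we have $s=(1,-2)$ and $As=\bar v$. So $\bar v$ minimizes $\Psi_\infty$, and

$$\Psi_\infty(v)\ge106+\|v-\bar v\|^2. \tag{23}$$

For $v=\bar v$, the term $j=1$ in (22) contributes $100+o(1)$, and the term $j=2$ contributes a number in $[-0.02,0]$. The first term lies in $[-9,0]$ for $i=1$ and in $[0,72]$ for $i=2$. Hence there are $r\in(0,1]$ and $t_0\ge2$ such that both quantities (22) lie in $[90,180]$ whenever $u\in C$, $t\ge t_0$ and $\|v-\bar v\|\le r$. At all these points,

$$0\ne-\nabla_u\Psi\in C. \tag{24}$$

Recall that $|\varphi(\alpha,\beta)|\ge(2-\sqrt2)|\min\{\alpha,\beta\}|$ [16]. If $u\in C$, $t\ge2$ and $\Psi\le107$, then $y_j>18$ and $|\min\{y_j,v_j\}|<18$. So $|v_j|<18$. By (21), we can increase $t_0$ so that $|\Psi-\Psi_\infty|\le r^2/2$ at all such points with $t\ge t_0$. Define

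$$U=\{(u,v)\mid u\in C,\ t\ge t_0,\ \Psi(u,v)\le106+r^2/2\}.$$

This set is closed. Its interior contains $((t/2,t/2),\bar v)$ for large $t$. On $U$, (23) gives $\Psi>105$ and $\|v-\bar v\|\le r$, so (24) holds. Thus a step from $U$ adds an element of $C$ to $u$. Since $\Psi$ does not increase, the new point is in $U$. ∎

In particular, steepest descent with Armijo line searches tends to infinity from every point of $U$, because any limit point would be stationary.

The qualitative hypothesis of [1, Theorem 2] provides no value of $\kappa$. It does imply that the Jacobians are $P_0$-matrices, and [1] reduces the NCP to a compact box. On compact sets, Theorem 3 covers this larger class as well. For general blocks, call $M$ a $P_0$-matrix if every $u\ne0$ has a block $u_i\ne0$ with $\langle u_i,[Mu]_i\rangle\ge0$.

**THEOREM 5.** *Assume that $\Omega$ has diameter at most $R$, that (4) holds and that $F'(x)$ is a $P_0$-matrix for all $x\in\Omega$. Let $0<\varepsilon\le LR$ and $\eta=(LR+HR^2)/\varepsilon$. Then a point with residual at most $\varepsilon$ can be found with $O((16m\eta^2)^{2m+2})$ evaluations, products and projections, whatever the dimensions of the $m$ blocks.*

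**PROOF.** Put $\mu=\varepsilon/(2R)$, $\theta=\mu/(2L\sqrt m)<1$ and $M=F'(x)$. Given $u\ne0$, number its blocks so that their norms satisfy $r_1\ge\dots\ge r_m$, and put $r_{m+1}=0$. Let $j$ be the first index with $r_{j+1}\le\theta r_j$. Then $r_j\ge\theta^{m-1}r_1$.

Let $u'$ keep the first $j$ blocks of $u$ and vanish elsewhere. Then $\|u-u'\|\le\mu r_j/(2L)$. For some $i\le j$ we have $\langle u_i,[Mu']_i\rangle\ge0$, and hence

$$\langle u_i,[(M+\mu I)u]_i\rangle\ge r_i\Big(\mu r_i-\frac{\mu r_j}2\Big)\ge\frac\mu2\theta^{2m-2}r_1^2.$$

The negative parts of the block products add up to at most $L\|u\|^2\le Lmr_1^2$. Since $2Lm/\mu\le\theta^{-2}$, the matrix $M+\mu I$ is $P_*(\kappa)$ with

$$\chi=\theta^{-2m}\le(16m\eta^2)^m.$$

The VIP defined by $F(x)+\mu(x-a)$ is solvable, because $\Omega$ is compact. Apply Theorem 3 to it, with constants $2L$, $H$ and tolerance $\varepsilon/2$. This gives the stated count, and the residual for $F$ is at most $\varepsilon/2+\mu R=\varepsilon$. ∎

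**REMARKS.** Dimension-free bounds for nonmonotone problems are usually obtained under weak Minty or comonotonicity conditions (see [17] and its references). In the unconstrained case, these require $\langle F(x),x-x^*\rangle\ge-\omega\|F(x)\|^2$ with $\omega L$ small. Condition (3) gives no such bound.

For example, let $M=I+3\Pi$, where $\Pi$ is a cyclic permutation matrix of order three. Then $M$ is a $P$-matrix, so it is $P_*(\kappa)$ for some $\kappa$. The matrices $\operatorname{diag}(M,tM)$, $0<t\le1$, have the same norm and the same $\kappa$. However, if the entries of $u$ add up to zero, then

$$\langle tMu,u\rangle=-\frac1{14t}\|tMu\|^2.$$

So $\omega$ must grow without bound as $t\to0$.

## CONCLUSIONS

The absence of spurious stationary points does not make a reformulation effective: steepest descent on the Fischer-Burmeister function can fail on a very small linear program. For solvable problems with bounded, Lipschitz continuous $P_*(\kappa)$ Jacobians, the reformulation (8) is effective in a quantitative sense. The iterates stay within a fixed multiple of the distance to the nearest solution, and the number of matrix-free operations is polynomial in $\kappa$ and $1/\varepsilon$ and independent of the dimension.

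The method needs products with the transposed Jacobian. For general $P_0$ Jacobians, our bound is exponential in the number of blocks. Finally, linear equations of large dimension already require a number of products of order $LR/\varepsilon$ [18], and we do not know whether the exponent $3/2$ can be lowered to $1$ for nonlinear mappings.
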